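# Long Zigzags Lead to Hardness of Interval Probability Problems: A Dichotomy for Two Independent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be independent, and suppose that the distribution function of each is only known to lie between two step functions. We want the exact range of the probability that $(X,Y)$ belongs to a fixed set $S$. We classify this problem for all semialgebraic sets $S$ with rational coefficients that have no one-dimensional whiskers or slits.

The answer depends on *zigzags*, certain axis-parallel paths that bounce off the boundary of $S$. If their lengths are bounded, the range can be computed exactly in polynomial time. Otherwise, unless FPT = W[1], neither endpoint of the range can be found within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. In the second case, if $S$ is polygonal or is given by one quadratic inequality, this approximation problem is NP-hard. For example, every fixed ellipse is easy, while the event $|X-Y|\le 1$ is NP-hard.

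## 1 Introduction

**The problem.** Partial knowledge of a distribution is commonly recorded as a *p-box*, a pair of bounds $\underline F\le F\le\overline F$ on its cumulative distribution function (cdf). A basic step of risk analysis is to take p-boxes for two independent quantities and to bound the probability of an event such as $f(X,Y)\le t$. For which events can the best possible bounds be computed efficiently?

**What is known.** If $f$ is monotone in both variables, it suffices to use the extreme cdfs; see [15] for the arithmetic operations. For other $f$, the usual method slices both p-boxes into intervals and evaluates $f$ on all pairs of slices. This gives valid bounds, but they can be wider than the true range [4, 6]. Exact methods are available for one variable [14], and for models in which the joint information is itself a p-box on a preordered space [13].

Hardness is known for related problems with a growing number of variables [9, 11]. For two independent variables, Berleant, Kosheleva, Kreinovich, and Nguyen [3, Theorem 6] showed that checking the consistency of linear constraints is NP-hard. Their reduction imposes a list of exact equations that tie the two distributions together, and they asked for hardness proofs with natural constraints. To our knowledge, no fixed event was known to be hard when the only data are two p-boxes.

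**What we prove.** We give a geometric criterion which separates the easy events from the hard ones. It applies to all semialgebraic sets with rational coefficients and without whiskers or slits, which we call *regions*.

- If a region has only zigzags of bounded length, both bounds can be computed exactly in polynomial time (Theorem 1).
- For every other region this is impossible, even approximately, unless FPT = W[1] (Theorem 2).
- For compact convex regions and for quadratic inequalities, the criterion can be checked at a glance (Theorem 3).
- The hard polygonal and quadratic regions are NP-hard (Theorem 4).

In particular, it is NP-hard to find how likely two independent measurements can be to agree within a given tolerance. This answers the question of [3] for the case of independence.

*Comments.*

- The closest combinatorial results that we know concern permutations. The common parametrization in Lemma 1 resembles that of geometric grid classes [1]. Jelínek, Opler, and Pekárek [8] used long alternating paths of monotone cells as a source of hardness for pattern matching.
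- We follow Grohe [7] in using the assumption FPT ≠ W[1] to obtain a complete classification. Our reduction starts from Marx's grid encoding of cliques [10]; see also [5].

## 2 Short Zigzags Make the Problem Feasible

**Definition 1** *A* p-box *is a pair $\underline F\le\overline F$ of step cdfs with finitely many jumps, whose jump points and values are rational numbers written in binary. A distribution* belongs *to it if its cdf satisfies $\underline F\le F\le \overline F$.*

*For a fixed set $S\subseteq\mathbb R^2$ and two given p-boxes, $\overline P(S)$ and $\underline P(S)$ denote the supremum and infimum of $\mathrm{Prob}((X,Y)\in S)$ over independent real random variables $X,Y$ whose distributions belong to these p-boxes.*

**Definition 2** *A* region *is a set $S\subseteq\mathbb R^2$ such that:*

- *$S$ is a Boolean combination of polynomial inequalities with rational coefficients;*
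- *all but finitely many boundary points of $S$ are limits both of interior points of $S$ and of interior points of its complement.*

For example, $\{f\le0\}$ is a region for every square-free rational polynomial $f$. We write $1_S$ for the indicator function of $S$.

We use three standard facts of real algebraic geometry [2]. First, two semialgebraic functions of one variable agree on a finite union of points and intervals. Second, first-order sentences about the reals are decidable, and in polynomial time if the formula is fixed and only its rational parameters vary. Third, the boundary of a region splits into finitely many exceptional points and finitely many disjoint open arcs, all defined over the real algebraic numbers, with the following properties:

- Each arc is horizontal, vertical, or *slanted*. A slanted arc is the graph of a smooth function with nowhere vanishing derivative. We call this function and its inverse *arc maps*.
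- Near each point of an arc, the boundary coincides with this arc.
- The function $1_S$ is constant on each arc and on each of its two sides. By Definition 2, its values on the two sides differ.

We regard the two coordinate axes as disjoint lines. Let $C$ be a finite set of algebraic points on them which meets both axes and contains the coordinates of the exceptional points and the finite endpoints of the projections of all arcs. The set $C$ cuts the axes into open intervals, called *cells*. A slanted arc that passes over one point of a cell passes over the whole cell.

**Definition 3**

- *A cell of the $x$-axis is* two-way *if, among the slanted arcs over it, there is one through which we enter $S$ as $x$ increases and one through which we leave $S$. Otherwise it is* one-way*. The same terms apply to cells of the $y$-axis, and to points and subintervals of cells.*
- *Points $x$ and $y$ of the two axes are* neighbors *if $(x,y)$ lies on a slanted arc.*
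- *$\Gamma$ is the graph on the two-way points in which neighbors are adjacent. A* zigzag *is a simple path in $\Gamma$.*
- *$S$ is* tame *if the lengths of its zigzags are bounded, and* wild *otherwise.*

Geometrically, a zigzag goes from boundary point to boundary point, alternately along vertical and horizontal two-way lines.

Let $\Delta\ge2$ be an upper bound on the number of slanted arcs. Every point has at most $\Delta$ neighbors, so $S$ is tame exactly when the components of $\Gamma$ have bounded size. Another choice of arcs or of $C$ affects only finitely many vertices, so it does not affect tameness.

The complement $S^c$ is a region with the same graph $\Gamma$, and $\underline P(S)=1-\overline P(S^c)$. In all proofs it therefore suffices to consider $\overline P$.

**Theorem 1** *For every fixed tame region $S$, the values $\overline P(S)$ and $\underline P(S)$ can be computed exactly in polynomial time.*

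*Comment.* If $f$ is monotone in just one variable, then a region $\{f\le t\}$ has no two-way points on the corresponding axis. It is therefore tame, however $f$ depends on the other variable.

As $x$ runs through a cell, $1_S(x,y)$ can change only where $(x,y)$ crosses a slanted arc. So on a one-way cell, the functions $1_S(\cdot,y)$, $y\in\mathbb R$, are all nondecreasing or all nonincreasing. The following lemma deals with two-way cells.

Call a subset of the axes *saturated* if it contains every two-way neighbor of each of its points. If $S$ is tame, the smallest saturated set containing a finite set $E$ has $O(|E|)$ points.

**Lemma 1** *Let $S$ be tame. There is a finite saturated set $C'\supseteq C$, which cuts the axes into open intervals called* pieces*, and a function $\tau$ from the union of the two-way pieces to a linearly ordered set, such that:*

1. *$\tau$ is strictly monotone on each two-way piece.*
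2. *On a product of two two-way pieces, $1_S(x,y)$ depends only on whether $\tau(x)$ is less than, equal to, or greater than $\tau(y)$.*
3. *If $D\supseteq C'$ is finite and saturated, then any two of the two-way intervals into which $D$ cuts the axes have equal or disjoint images under $\tau$.*

**Proof.** Let $E\supseteq C$ be finite and saturated, and let $I,J$ be two-way intervals cut out by $E$. Suppose that the graph of an arc map $\psi$ meets $I\times J$. By saturation, $\psi(I)$ avoids $E$, so $\psi(I)\subseteq J$. By symmetry, $\psi$ maps $I$ onto $J$.

The compositions of such bijections that lead from $I$ back to $I$ form a group of homeomorphisms. Its orbits lie in components of $\Gamma$, so they are finite. An increasing homeomorphism with finite orbits is the identity. Hence the group has at most one other element, which is decreasing and has exactly one fixed point.

Take for $E$ the saturation of $C$, add all these fixed points, and saturate again to obtain $C'$. A composition leading from a piece back to itself extends to the interval $I$ containing this piece. It cannot be decreasing, because the piece lies on one side of the fixed point. So it is the identity.

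Group the two-way pieces into families connected by arc maps, and choose a base piece in each family. Let $\tau$ send each piece onto its base by a composition of arc maps. We have just seen that this map is unique. Order the set of values by placing the bases one after another.

Property 1 is clear. In a product of two two-way pieces, the boundary of $S$ is either empty or the curve $\tau(x)=\tau(y)$, which gives Property 2. Points with the same value of $\tau$ are connected in $\Gamma$, so a saturated set contains all of them or none. This gives Property 3. ∎

**Proof of Theorem 1.** Let $\kappa$ be the number of pieces; it depends only on $S$. Let $D$ be the saturation of the set formed by $C'$ and all jump points of the p-boxes. We call the bounded open intervals cut out by $D$ *gaps*. The unbounded ones carry no probability.

*Step 1: one atom per gap.* The cdf bounds are constant on a gap, so moving mass within a gap preserves membership in the p-box. With $Y$ fixed, move the mass of $X$ in each gap to one point $x$ at which $\mathrm{Prob}((x,Y)\in S)$ is at least its average over this mass. Then do the same for $Y$. The probability of $S$ does not decrease.

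*Step 2: a grid of linear size.* The grid consists of $D$ and the following points.

In each two-way gap, take $\kappa$ points. Use the same $\kappa$ values of $\tau$ in all gaps with the same image, say those of equally spaced points of one such gap.

In each one-way gap $I$, take one point close to the end toward which $1_S$ increases. We claim that if all these points are close enough to their ends, then:

$(*)$ For the grid point $x\in I$ and any grid point $y$ of the other axis, $1_S(x,y)$ is the maximum of $1_S$ on $I\times J$. Here $J=\{y\}$ if $y\in D$, and otherwise $J$ is the gap containing $y$.

If $J$ is a point or a one-way gap, this follows from monotonicity. Let $J$ be two-way, and let $e\in D$ be the chosen end of $I$. By saturation, no slanted arc meets $\{e\}\times J$. So the limit of $1_S(x,y)$ as $x\to e$ within $I$ is locally constant in $y\in J$, and hence constant. This proves $(*)$. For the same reason, $1_S$ is constant on $\{d\}\times J$ for every $d\in D$ and every two-way gap $J$.

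Now move every atom that lies in a gap to a grid point of that gap. At most $\kappa$ gaps share an image under $\tau$, so we can preserve the order of the $\tau$-values of the atoms, including ties. By Lemma 1 and the preceding paragraph, $1_S$ does not decrease at any pair of atoms. So we may restrict both distributions to the grid.

The grid points outside one-way gaps are defined from the input by first-order formulas of bounded size. Together with $(*)$, this allows us to sort the grid and to compute the table $c_{ij}=1_S(x_i,y_j)$ in polynomial time.

*Step 3: few possible values.* Let $F_i$ and $G_j$ be the values of the two cdfs at the grid points, with $F_0=G_0=0$. We must maximize
$$\sum_{i,j}c_{ij}(F_i-F_{i-1})(G_j-G_{j-1})$$
over nondecreasing sequences that satisfy the given bounds. This function is bilinear, so its maximum is attained at a pair of vertices of the two polytopes.

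All coordinates of a vertex belong to the set $\Lambda$ of values of the four bounding cdfs (cf. [12]). Indeed, the coordinates that share a value outside $\Lambda$ could be moved together both up and down.

*Step 4: dynamic programming.* Enumerate the values in $\Lambda$ of those $F_i$ for which $x_i$ and $x_{i+1}$ do not lie in a common piece, and likewise for the $G_j$. There are $O(\kappa)$ such variables. The last $F_i$ and the last $G_j$ equal 1. Choices that violate the constraints are discarded.

Let $x_s,\dots,x_t$ be the grid points of a one-way piece. Then $F_{s-1}$ and $F_t$ are already fixed. For $s\le i<t$, monotonicity shows that an optimal choice is $F_i=\max(F_{s-1},\underline F(x_i))$ if $1_S$ is nondecreasing on the piece, and $F_i=\min(F_t,\overline F(x_i))$ otherwise. We treat the $G_j$ in the same way.

To each remaining variable $F_i$, assign the closed interval between $\tau(x_i)$ and $\tau(x_{i+1})$, and similarly for $G_j$. The coefficient of $F_iG_j$ is
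$$c_{ij}-c_{i+1,j}-c_{i,j+1}+c_{i+1,j+1}.$$
By Lemma 1, it vanishes unless the two intervals meet. Two remaining variables joined by a monotonicity constraint also have intervals that meet. Every value of $\tau$ lies in at most $2\kappa$ intervals.

Sweep through the values of $\tau$ in increasing order. For each assignment of values from $\Lambda$ to the variables whose intervals contain the current value, store the largest feasible sum of the terms seen so far. Every term and every constraint is accounted for when its variables are first present together. There are at most $|\Lambda|^{2\kappa}$ assignments at any moment. So for an input of length $L$, this step takes time $L^{O(\kappa)}$. ∎

## 3 Long Zigzags Make the Problem Intractable

The assumption FPT ≠ W[1] says that no algorithm decides whether an $m$-vertex graph has a $k$-clique in time $g(k)m^c$, with $g$ computable and $c$ constant. It follows from the Exponential Time Hypothesis [5].

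**Theorem 2** *Let $S$ be a fixed wild region. Unless FPT = W[1], no algorithm computes $\overline P(S)$ within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The same holds for $\underline P(S)$.*

*Comment.* The idea of the proof is that a long zigzag can be slid along the boundary. Position along the zigzag and the sliding parameter, which we call *time*, together provide two dimensions in which we can draw a planar network of integer variables.

**Proof of Theorem 2.** We are given a graph on $\{1,\dots,m\}$ and an integer $k$ with $2\le k\le m$.

***Step 1: a planar optimization problem.*** Put $n=3m^2$, and encode a pair $(\alpha,\beta)$ of vertices by the integer $\alpha+2m\beta$. Let $\Pi$ be the $k\times k$ grid graph in which, for each two adjacent points $p,q$, we add a vertex $e$ joined to both. This graph is planar. Assign a set of integers to each of its vertices:

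- $A_{(i,i)}$ consists of the codes of the pairs $(\alpha,\alpha)$.
- For $i\neq j$, $A_{(i,j)}$ consists of the codes of the ordered pairs of adjacent vertices.
- $A_e$ consists of the multiples of $2m$ if $p,q$ have the same first coordinate, and of the integers in $(-m,m)$ otherwise.

For integer variables $\xi_p\in[-n,n]$, one for each vertex of $\Pi$, put
$$Q(\xi)=-\frac12\sum_{(p,q,e)}(\xi_p-\xi_q-\xi_e)^2-\frac12\,\#\{p\in\Pi:\xi_p\notin A_p\}.$$
If $Q=0$, then the pair at $(i,j)$ has the form $(\alpha_i,\beta_j)$ with $\alpha_i=\beta_i$, and $\alpha_1,\dots,\alpha_k$ form a clique. Conversely, a clique gives $Q=0$. So $\max Q=0$ if there is a $k$-clique, and $\max Q\le-1/2$ otherwise.

Expanding the squares gives
$$Q(\xi)=\sum_{p\in\Pi} g_p(\xi_p)+\sum_{\text{edges }pq}\sigma_{pq}\,\xi_p\xi_q,\qquad \sigma_{pq}=\pm1. \tag{1}$$
Each $g_p$ is concave on the integers: the squares contribute at most $-1$ to its second difference, and the penalty contributes at most $1$.

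***Step 2: bundles.*** A *bundle of size $M$* consists of a finite oriented graph $H$ with degrees at most $\Delta$, a connected set $W$ of $M$ of its vertices, and a map $\varphi_v$ from $[0,1]$ to one of the axes for each vertex $v$. Adjacency, connectivity and distances in $H$ ignore the orientation. We require:

- The maps $\varphi_v$ are smooth, have nowhere vanishing derivatives, and have disjoint images. Adjacent vertices belong to different axes.
- Let $v,v'$ belong to different axes, and consider $1_S$ at the point with coordinates $\varphi_v(t)$ and $\varphi_{v'}(t')$. If $v,v'$ are not adjacent, this value is constant. If $v\to v'$, it is 1 for $t<t'$, 0 for $t>t'$, and constant for $t=t'$.
- Each vertex of $W$ has an in-neighbor and an out-neighbor.

A wild region has bundles of every size. To see this, take a subtree of $\Gamma$ with $M$ vertices and let one of them vary in a small interval. Following the arc maps along the tree, we get $M$ distinct functions with values in two-way cells. They form $W$.

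Add their compositions with all arc maps over these cells, to obtain the vertices of $H$. Shrink the interval so that all values avoid $C$, and form one more auxiliary layer of compositions. Shrink again so that any two of all these functions are identical or have disjoint images. Identify identical functions, and rescale the interval to $[0,1]$.

The product of the images of $\varphi_v$ and $\varphi_{v'}$ can now meet the boundary only in the graph of an arc map $\psi$, and then $\psi\circ\varphi_v=\varphi_{v'}$. In this case we join $v$ and $v'$, and orient the edge according to the side on which $S$ lies. An entering arc and a leaving arc give edges of opposite orientations at $v$. So all the requirements hold.

Such a bundle is described by finitely many compositions of arc maps and a rational interval, and the requirements are first-order. It can therefore be found by search, in time bounded by a computable function of $M$.

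***Step 3: particles.*** A *particle* $a$ consists of a vertex $v$ of $H$, a closed interval of times in $[0,1]$, and a weight $w_a\ge0$. A *pin* is a particle whose interval is a single point.

A *placement* chooses a time in each interval. Its *score* $\Phi$ is the sum of $w_aw_b\,1_S$ over all pairs of particles at adjacent vertices, with $1_S$ evaluated at their images. Thus a particle is rewarded for being earlier than the particles at its out-neighbors and later than those at its in-neighbors.

Suppose that no two intervals at the same vertex are nested. Then, on each axis, the images of the intervals can be listed so that both endpoints increase. Divide the weights by their totals $w_X$ and $w_Y$ on the two axes. On each axis, let $\overline F$ be the cdf of the left endpoints and $\underline F$ the cdf of the right endpoints.

By looking at quantile functions, we see that the members of this p-box are exactly the mixtures, with the given weights, of distributions on the given intervals. The probability of $S$ is affine in each component of a mixture, so point masses suffice. Hence
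$$\overline P(S)=\frac{\max\Phi+\Phi_0}{w_Xw_Y}, \tag{2}$$
where the known constant $\Phi_0$ comes from the non-adjacent pairs. Apart from the vertices and weights, this value depends only on the order in time of the endpoints. We specify only this order until Step 10.

***Step 4: stations.*** Let $N=6k^2$, which exceeds the number of edges of $\Pi$. We claim that in a bundle of a suitable size $M=O(N^2)$ we can find, in polynomial time:

- *stations* $s_1,\dots,s_N\in W$ at pairwise distances at least 3;
- for each $j<N$, an induced path $P_j$ in $W$ from $s_j$ to $s_{j+1}$, at distance at least 2 from all the other stations;
- on each $P_j$, a *marked edge* whose ends are at distance at least 3 from all stations.

Put $R=2\Delta^2+5$ and $M=\Delta^{R+1}N^2$. Greedily choose $N^2$ vertices of $W$ at pairwise distances greater than $R$. In the graph induced on $W$, contract each of them with its neighbors, and take a minimal tree containing the contracted vertices.

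Either this tree has $N$ leaves, or one of its paths contains $N$ contracted vertices. As stations, take these leaves in any order, or these vertices in their order along the path. The tree path between consecutive stations avoids the other stations. Undo the contractions and shorten it to an induced path $P_j$.

At most $\Delta^2+1$ vertices lie within distance 2 of $s_j$. So among the first $2\Delta^2+4$ vertices of $P_j$, two consecutive ones are at distance at least 3 from $s_j$. By the choice of $R$, they are also at distance at least 3 from the other stations. We mark the edge between them.

***Step 5: blocks and moves.*** A *block* at $v\in W$ consists of $2n$ particles of equal weight, called *sliders*, with intervals $[l_j,r_j]$ such that
$$l_1<\dots<l_{2n}<r_1<\dots<r_{2n}.$$
The block is *open* from $l_1$ to $r_{2n}$. It owns two pins between $l_{2n}$ and $r_1$: first a *left guard* at an out-neighbor of $v$, and then a *right guard* at an in-neighbor of $v$. The guards divide $[l_1,r_{2n}]$ into a closed *left zone*, an open *middle*, and a closed *right zone*.

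A zone is *clean* if no other particle begins or ends during it. Into a clean zone we then insert a *tuning pin* between each two consecutive endpoints of sliders, at the vertex of the guard of this zone. The tuning pins also belong to the block.

A *move* closes a block $a$ at $v$ and opens a block $a'$ at $v'$. We then say that $a$ and $a'$ are *linked*. There are three kinds of moves, with the following orders of events.

- *Forward*, when $v\to v'$: a clean left zone of $a'$, and then a clean right zone of $a$.
- *Backward*, when $v\leftarrow v'$: the right guard of $a$, placed at $v'$; all left endpoints of $a'$; all right endpoints of $a$; the left guard of $a'$, placed at $v$.
- *Double*, when $v\leftarrow v''\leftarrow v'$: the right guard of $a$, placed at $v''$; the endpoints $r_1<l'_1<r_2<l'_2<\dots<r_{2n}<l'_{2n}$; the left guard of $a'$, placed at $v''$. Strictly between these two guards we put one more particle at $v''$, the *probe*. It has weight 1, and its interval contains the $4n$ endpoints in its interior.

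To *walk* a block along a sequence of adjacent vertices of $W$ means to perform forward or backward moves, one after another, as the orientations dictate.

***Step 6: drawing the graph $\Pi$.*** We perform a sequence of operations. Between operations, all open blocks are at stations, and we call them *tokens*.

- *Create* a token at an empty station, or *destroy* one, using a clean zone.
- *Shift* a token by walking it along some $P_j$ to an empty station.
- *Flip* a token by walking it to a neighbor in $W$ and back. This takes one forward and one backward move.
- *Split* a token at one end of $P_j$, the other end being empty. Let $u\to z$ be the marked edge. Walk the token to $u$. During the middle of the block at $u$, open a block at $z$, the *deposit*, with a clean left zone. Then walk from $u$ along $P_j$, away from $z$, to the station at that end. If the first two moves of this walk would both be backward, replace them by one double move. Finally, walk the deposit to the other end. We count the block at $u$ and the deposit as joined by a forward link.
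- *Merge* the tokens at the two ends of $P_j$. This is a split for the graph with all edges reversed, read backward in time. Reversing both edges and time preserves the score and the pattern of each kind of move. So everything we check for splits also holds for merges.

Draw $\Pi$ with straight edges and distinct abscissas, and sweep it by a vertical line. Keep one token for each edge that crosses the line, in the same order along the stations. Use shifts to bring tokens together or to make room.

At a vertex $p$, the edges arriving from the left are consecutive. Merge their tokens into one, or create a token if there are no such edges. Call the resulting block the *root* of $p$. Split it into one token for each edge leaving to the right, or destroy it if there is none.

Flip each of these new tokens twice. Of the four links so created, call the second *weak*, and give the sliders of its two blocks weight 1. All other links are *strong*, and all other sliders have weight $K=100k^2n^2$.

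The strong links form one tree for each vertex of $\Pi$, and the weak links correspond to the edges of $\Pi$. Give backward links the sign $-1$ and all other links the sign $+1$. For an edge $pq$, consider the chain of links that joins the two roots through its weak link. Flip the token of $pq$ a third time if this is needed to make the product of the signs along this chain equal to $\sigma_{pq}$. This affects no other chain.

The number of blocks is polynomial in $k$. We call tokens and deposits *long*, and all other blocks *short*.

***Step 7: giving every block a clean zone.*** Suppose that a block at $v$ has no clean zone. Then it was entered through an out-neighbor $v^+\in W$ and left through an in-neighbor $v^-\in W$. Replace it by two blocks at $v$, both long or both short as it was, joined by a detour. The detour is a forward move to $v^+$, a double move through $v$ to $v^-$, and a forward move back to $v$.

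All four resulting blocks have a clean zone, and no product of signs changes. The blocks of weight 1 need no detour, since each has a forward move at one end. If a root is replaced, either half may serve as the root.

For a token, insert the detour between two operations. For a short block, insert it immediately after its left zone, and so before any deposit is opened from it. A deposit already has a clean zone.

At the moment of insertion, all other open blocks are long and are at distance at least 2 from $v$, $v^+$ and $v^-$. This follows from Step 4 and the fact that $P_j$ is induced, with one case to check. In a split, a detour at the path vertex that follows $u$ could return to $u$, next to the open deposit. But the double move in the split ensures that no block at this vertex needs a detour.

The finished layout has the following structure. No zone contains a pin of another block. If two blocks are open at the same time and are not linked, then one of two cases holds:

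- Both are long, and their distance is at least 3.
- One is short and lies within the middle of the other, which is long, and their distance is at least 2.

The second case also describes a probe and any open block other than its own two. No pin occurs during a probe. We draw three consequences.

**(a)** *No two intervals at one vertex are nested.* We only need to check pins. A pin could fall into a block or probe at its own vertex only if that block or probe were linked to the owner of the pin. In backward and double moves, the stated order of events excludes this. During a clean left zone, the pins are at an out-neighbor and the open linked blocks are at in-neighbors. Clean right zones are symmetric.

**(b)** *If a pin of one block lies at a vertex adjacent to another block $a$ while $a$ is open, then $a$ is long, the pin lies in its middle, and the owner of the pin is short.* For unlinked blocks, this follows from the two cases above. In a forward or backward link, the pins of the partner lie on the same axis as $a$. In a double link, they occur while $a$ is not open.

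**(c)** *During the left zone of a block, its in-neighbors carry no pins and no probes, and any block open at one of them is in its middle. The same holds for the right zone and the out-neighbors.* This is read off from the three moves and the opening of a deposit.

***Step 8: weights.*** A block has *level* $\xi\in\{-n,\dots,n\}$ if its first $n-\xi$ sliders are at their left endpoints and the other $n+\xi$ are at their right endpoints. Call a placement *standard* if every block has a level and every probe is placed optimally.

Consider a link from a block with level $\xi$ and slider weight $w$ to a later block with level $\xi'$ and slider weight $w'$. A forward link scores $ww'\bigl(4n^2-(n+\xi)(n-\xi')\bigr)$, and a backward link scores $ww'(n+\xi)(n-\xi')$.

In a double link, $w=w'=K$. If exactly $j$ of the pairs $r_i,l'_i$ precede the probe, it scores
$$K\bigl(2n-\max(n-\xi,j)+\min(n-\xi',j)\bigr).$$
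Positions in $[r_i,l'_i]$ are no better. The maximum over $j$ is $K\bigl(2n-\max(\xi'-\xi,0)\bigr)$.

Thus, up to constants and terms linear in the levels, forward, backward and double links score
$$ww'\xi\xi',\qquad -ww'\xi\xi',\qquad -\tfrac K2|\xi-\xi'|.$$
By (b), the pins of other blocks also contribute only linear terms.

Now consider the block's own pins. Raising the level from $\xi$ to $\xi+1$ moves slider $j=n-\xi$ from $l_j$ to $r_j$. This slider gains the reward of the right guard and of the right tuning pins before $r_j$. It loses that of the left guard and of the left tuning pins after $l_j$.

Since the block has a clean zone, these increments can be made equal to any nonincreasing sequence. So its own pins can contribute *any concave function of the level*, up to a constant. The tuning pins set the second differences, and the difference between the weights of the two guards sets the linear part.

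We choose this function to do three things: cancel all the linear terms above, add $-ww'\xi^2/2$ for each strong forward or backward link of the block, and add $g_p(\xi)$ if the block is the root of $p$.

We fix the weights in the following order, which is possible by (b). First come all tuning pins. Next come the guards of short blocks, each heavier than all non-guard particles together. Last come the guards of long blocks, each heavier than all the preceding particles together. All weights can be taken to be multiples of $1/(2K)$ bounded by a polynomial in $m$.

Up to a known constant, a standard placement now scores
$$\sum_p g_p(\xi_{\mathrm{root}(p)})+\sum_{\text{weak}}\sigma\,\xi\xi'-\sum_{\substack{\text{strong,}\\\text{not double}}}\frac{ww'}2(\xi-\sigma\xi')^2-\sum_{\text{double}}\frac K2|\xi-\xi'|,$$
where $\sigma$ is the sign of the link.

The first two sums together are at most $15k^2n^2$ in absolute value. A strong link with $\xi\ne\sigma\xi'$ costs at least $K/2=50k^2n^2$. So a best standard placement has $\xi=\sigma\xi'$ on every strong link. The levels of the roots are then arbitrary and determine all the others, and the score becomes (1).

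***Step 9: some optimal placement is standard.*** The score takes finitely many values, so an optimal placement exists. In it, no slider lies in the middle of its block. Otherwise we could move this slider to its left endpoint and gain the reward of the left guard. By (b) and the choice of weights, this gain exceeds all possible losses.

Fix a block, and hold all particles other than its sliders in place. Its sliders do not interact with each other, so each contributes the same function $\Psi$ of its own time. By (c) and the preceding paragraph, $\Psi$ is nonincreasing on the left zone and nondecreasing on the right zone.

Hence slider $j$ does best at $l_j$ or at $r_j$, and $\Psi(r_j)-\Psi(l_j)$ is nondecreasing in $j$. So the block can be given a level without loss. We do this for the blocks one at a time, and then optimize the probes.

Thus $\max\Phi$ equals $\max Q$ plus a known constant. By (a), formula (2) applies. So the value of $\overline P(S)$ within $\varepsilon=1/(5w_Xw_Y)$ tells us whether there is a $k$-clique, and $1/\varepsilon$ is polynomial in $m$.

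***Step 10: coordinates.*** Let $\ell$ be the number of distinct endpoints. If the $j$-th of them belongs to a particle at $v$, give it any rational coordinate in the image of $\bigl(\frac{j-1}{\ell},\frac j\ell\bigr)$ under $\varphi_v$.

The bundle depends only on $k$, and we can compute from it a positive lower bound on all $|\varphi_v'|$. So bisection finds each coordinate with $O(\log\ell)$ tests of a fixed formula, where the formula and the constant depend only on $k$.

The whole instance is therefore built in time $g(k)m^{O(1)}$ with $g$ computable. An algorithm as in the theorem would then decide the existence of a $k$-clique in time of the same form. ∎

## 4 Convex and Quadratic Regions Are Easy to Classify

**Theorem 3**

1. *A compact convex region with nonempty interior is wild if and only if one of its points is both the unique leftmost or rightmost point and the unique lowest or highest point.*
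2. *Let $f=ax^2+bxy+cy^2+dx+ey+f_0$ have rational coefficients and take both signs. The region $\{f\le0\}$ is wild if and only if $ac>0$ and $b^2\ge4ac$.*

*Comment.* So all ellipses and all regions $xy\le t$ are tame. The band $(x-y)^2\le1$ is wild. So is every triangle without a horizontal or vertical side, since its three vertices must supply four extreme points.

**Proof.** *Part 1.* Apart from horizontal and vertical sides, the boundary consists of four strictly monotone chains, some of which may be degenerate: northwest, northeast, southwest and southeast. A two-way line meets two opposite chains. So a zigzag is a monotone staircase between two opposite chains.

If the closures of these chains are disjoint, their distance is positive, and the number of steps is bounded. If the closures of two nondegenerate opposite chains meet, a staircase can approach the common endpoint forever. Such a common endpoint exists exactly under the stated condition.

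*Part 2.* If $ac=0$, then in one of the two directions a generic line meets the boundary at most once. So $\Gamma$ has no edges.

Let $ac\ne0$, and put $\rho=f_x/f_y$ on the slanted arcs. A vertical step to the other boundary point replaces $y$ by $y-f_y/c$. It reverses the sign of $f_y$, and the new value $\rho'$ satisfies $\rho+\rho'=b/c$. The line is two-way exactly when $f_x$ also changes sign, that is, when $\rho\rho'>0$. Similarly, a horizontal step gives $1/\rho+1/\rho'=b/a$, and it is two-way exactly when $\rho\rho'>0$.

So a zigzag with steps of both kinds forces $b/c$ and $b/a$ to have the sign of $\rho$. In particular, $ac<0$ implies tameness.

Let $ac>0$ and $b^2<4ac$. After changing signs and rescaling the axes, we have $a=c=1$ and $0\le b<2$. Along a zigzag, let $t_j$ be the value of $\rho$ before a vertical step and of $1/\rho$ before a horizontal step. Then $0<t_j<b$ and $t_{j+1}=1/(b-t_j)$, so
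$$t_{j+1}-t_j=\frac{t_j^2-bt_j+1}{b-t_j}\ge\frac{1-b^2/4}{b}.$$
This bounds the number of steps.

Finally, let $ac>0$ and $b^2\ge4ac$. Since $f$ takes both signs, its discriminant with respect to $y$ is positive as $x\to+\infty$ or as $x\to-\infty$. The slopes of the two branches there tend to $(-b\pm\sqrt{b^2-4ac})/(2c)$. These numbers are nonzero and have the same sign.

After reflections, we thus have two increasing branches $\psi_1<\psi_2$ that tend to $+\infty$ with $x$. All sufficiently remote vertical and horizontal lines that meet them are two-way. Iterating the map $h=\psi_1^{-1}\circ\psi_2$, for which $h(x)>x$, gives an infinite zigzag. ∎

## 5 For Polygons and Conics, Long Zigzags Make the Problem NP-Hard

**Theorem 4** *Let $S$ be a fixed wild region which is either a Boolean combination of rational linear inequalities or of the form $\{f\le0\}$ from Theorem 3. Then it is NP-hard to compute $\overline P(S)$ within $\varepsilon$, even if $1/\varepsilon$ and all the probabilities in the input are written in unary. The same holds for $\underline P(S)$.*

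**Proof.** The clique problem is NP-hard when $k$ is part of the input. In the proof of Theorem 2, only the search for a bundle and the choice of coordinates may take superpolynomial time. We show how to do both in polynomial time.

*Linear inequalities.* Here the arc maps are rational affine functions, and we may take $C$ rational. Take a subtree of $\Gamma$ with $M$ vertices and slide it as in Step 2. Every cell has a finite endpoint, so in some direction there is a first moment at which a vertex reaches a point $c\in C$.

Hence, for one of finitely many starting functions $c\pm t$, repeated application of arc maps produces at least $M$ distinct affine functions of $t$ while staying in two-way cells for all small $t>0$. A breadth-first search from each starting function therefore finds $M$ such functions. It locates their values for small $t$ by comparing coefficients lexicographically. Add the two further layers of Step 2.

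All these functions have coefficients with $O(M)$ bits. So for a suitable $t_0=2^{-O(M)}$, no two distinct functions agree anywhere on $(0,t_0]$, and none takes a value in $C$ there. For a suitable $\delta=2^{-O(M)}$, their images of $[t_0-\delta,t_0]$ are disjoint. This gives a bundle of rational affine maps, and the coordinates are obtained by evaluating them.

*A quadratic inequality.* Use the branches $\psi_1,\psi_2$ and the map $h$ from the proof of Theorem 3. The branch $\psi_1$ lies on a line or on a nonsingular conic, so it has a rational parametrization over a real field of degree at most 2. Fix such a parametrization, by $[0,1]$, of a remote part of this branch that lies over an interval $[x_0,x_1]$ with $x_1<h(x_0)$.

Apply vertical and horizontal steps alternately. The successive coordinates have disjoint images, and the first $M+2$ of them form a bundle in which $H$ is a path.

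Both steps are fixed rational affine maps of the plane. So the values $\varphi_v(j/\ell)$ are elements of a fixed field of degree at most 2, with $O(M+\log\ell)$ bits. A rational number between two such elements can be found in polynomial time. ∎

*Comment.* We cannot expect NP-hardness for all wild regions, which is why Theorem 2 uses a stronger assumption. Consider the wild region $2\le x\le y\le x^2$ and an input of length $L$. Cutting the region off at $y=2^{2^j}$, where $j=\lceil\log_2L\rceil$, does not change the answer.

The truncated region is tame, with $C'=\{2^{2^i}:0\le i\le j\}$ on both axes, so $\kappa=O(\log L)$. Its table is computed by comparing $2^j$-th roots of rational numbers of polynomial length. The algorithm of Theorem 1 thus takes time $L^{O(\log L)}$.

## Open Questions

Is there a similar classification for three or more independent variables? One wild planar section, obtained by fixing the other variables at rational values, already gives the hardness of Theorem 2. We do not know what else is needed.

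We also do not know whether tameness can be decided from the inequalities that define a general region.
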